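# The Number of Gauss-Seidel Sweeps Needed by a Primal-Dual Proximal Point Algorithm in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** The primal-dual proximal point algorithm of Iwaoka, Fukushima and Ibaraki for monotone variational inequalities treats each subproblem by alternating primal and dual updates, and accepts the result without a correction step. These sweeps contract by a factor $\rho<1$ determined by the step size and the constraints. Suppose that iteration $k$ performs $m_k$ sweeps, where $m_k\ge2$ is nondecreasing. We prove that the algorithm converges weakly on every problem in Hilbert space having a primal-dual solution if and only if $\sum_k\rho^{2m_k}/(k+1)<\infty$. Thus order $\log\log k$ sweeps are necessary and sufficient, whereas the standard accuracy criteria call for order $\log k$. With any fixed number $m\ge2$ of sweeps, the distance to a unique solution can grow like a power of $k$ in Hilbert space, and by a factor exponential in $N$ in $\mathbb R^N$. Finally, for a class of regular tolerance sequences, we show that the summability assumed in the original stopping criterion is necessary in Hilbert space.

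**Key Words:** Variational inequality problem, primal-dual proximal point algorithm, inner iterations, lower bound.

## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces and let $F:\mathcal X\to\mathcal X$ be continuous and monotone. We are concerned with the problem

$$\text{[VI]}\qquad\text{Find }x^*\in X\text{ such that }\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in X,$$

where $X=\{x\in S\mid g(x)\le0,\ h(x)=0\}$. Here $S$ is nonempty, closed and convex, $g:\mathcal X\to\mathbb R^M$ has continuously differentiable convex components and Lipschitz constant $L_g$, and $h:\mathcal X\to\mathcal Y$ is affine with bounded linear part $A$. Put $H=(g,h)$, $K=\mathbb R^M_+\times\mathcal Y$ and $L=(L_g^2+\|A\|^2)^{1/2}$. A *primal-dual solution* is a zero $v=(x,y)$ of the maximal monotone mapping

$$T(x,y)=\big(F(x)+\nabla H(x)y+N_S(x)\big)\times\big(-H(x)+N_K(y)\big),\tag{1.1}$$

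where $N_S$ and $N_K$ denote normal cones.

Iwaoka, Fukushima and Ibaraki [8], working in $\mathbb R^N$, approximate the proximal step $(I+cT)^{-1}$ by Gauss-Seidel sweeps between $x$ and $y$. This preserves any separable structure of the problem. They show that the sweeps contract by the factor $\rho=c^2L^2$ when $\rho<1$, and that the algorithm converges when the sweeps are continued to summable tolerances. We ask how few sweeps are enough.

After $m$ sweeps the error is $O(\rho^m)$ relative to the length of the step. Rockafellar's analysis [10] asks for summable errors, as does its recent extension by Li, Rockafellar and Sun [9]. Han and He [6] allow square-summable relative errors, which is the weakest general criterion we know for uncorrected steps. It gives the condition $\sum_k\rho^{2m_k}<\infty$, and so still requires order $\log k$ sweeps at iteration $k$.

On the negative side, a constant relative error can cause divergence [3, 12]. The errors in those examples are chosen freely, and are not produced by a given inner procedure. With a single sweep the algorithm of [8] becomes the Arrow-Hurwicz method, which can fail to converge [7]. We know of no published lower bound for two or more sweeps. Methods with a correction step behave differently: they tolerate constant relative errors [12], and for linear constraints and small $c$ one sweep followed by a second multiplier update is enough [2, 13]. Our subject is the uncorrected algorithm.

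We show that its behavior is governed by the sums

$$\Sigma_k=\sum_{i=0}^{k-1}\frac{\rho^{2m_i}}{i+1}.\tag{1.2}$$

For a constant step size and nondecreasing $m_k\ge2$, weak convergence is guaranteed in Hilbert space exactly when $\Sigma_\infty<\infty$. The same condition decides whether the iterates in $\mathbb R^N$ obey a bound independent of $N$. For example, if $m_k=\lceil\beta\log\log k\rceil$ for large $k$, the condition reads

$$\beta>\frac1{2\log(1/\rho)}.$$

If in addition $m_0$ exceeds a constant depending on $\rho$, the worst-case ratio $\|v_k-v^*\|/\|v_0-v^*\|$, where $v^*$ is a primal-dual solution, is $\exp(\Theta(\Sigma_k))$ up to constant factors. The lower bounds use only Lipschitz continuous mappings and linear equality constraints.

Section 2 states the algorithm. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 applies the construction to the stopping criterion of [8], and Section 6 concludes.

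## 2. Algorithm

Throughout, $0<\rho<1$ and the step sizes satisfy

$$0<\underline c\le c_k\le\bar c,\qquad\bar c^{\,2}L^2\le\rho.\tag{2.1}$$

Given a point $(x,y)$ and a step size $c$, let $Y(z)=P_K(y+cH(z))$, where $P_K$ is the projection onto $K$. For $y'\in K$, let $Z(y')$ be the unique solution $z$ of the strongly monotone inclusion

$$0\in F(z)+\nabla H(z)y'+N_S(z)+\tfrac1c(z-x).$$

**Procedure SWEEP$(x,y;c,m)$.**

Step 1: $z^0:=x$.

Step 2: For $l=0,\dots,m-1$, put $y^l:=Y(z^l)$ and $z^{l+1}:=Z(y^l)$.

Step 3: Return $(z^m,y^{m-1})$.

**Algorithm PDPPA.**

Step 1: Choose $v_0=(x_0,y_0)$ with $y_0\in K$.

Step 2: For $k=0,1,\dots$, let $v_{k+1}=(x_{k+1},y_{k+1})$ be the output of SWEEP$(x_k,y_k;c_k,m_k)$.

In [8], $m_k$ is the first $m\ge1$ such that

$$\|z^m-z^{m-1}\|\le\epsilon_k.\tag{2.2}$$

We return to this rule in Section 5. Until then the numbers $m_k\ge1$ are prescribed.

We recall the contraction argument of [8]. Let $z'=Z(y')$ and $z''=Z(y'')$. The monotonicity of $F+N_S$ and the convexity of $\langle y',H(\cdot)\rangle$ and $\langle y'',H(\cdot)\rangle$ give

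$$\|z'-z''\|^2\le c\,\langle y''-y',H(z')-H(z'')\rangle.$$

Hence $Z$, like $Y$, has Lipschitz constant $cL$, and both $Z\circ Y$ and $Y\circ Z$ are $\rho$-contractions. Their fixed points $\bar x$ and $\bar y$ satisfy $(\bar x,\bar y)=(I+cT)^{-1}(x,y)$.

For iteration $k$, with $m=m_k$, define

$$e_k=\big(0,\ H(z^{m-1})-H(z^m)\big),\qquad r_{k+1}=e_k-\frac{v_{k+1}-v_k}{c_k}.\tag{2.3}$$

The relations $x_{k+1}=Z(y_{k+1})$ and $y_{k+1}=Y(z^{m-1})$ say that

$$r_{k+1}\in T(v_{k+1}),\qquad\text{that is,}\qquad v_{k+1}=(I+c_kT)^{-1}(v_k+c_ke_k).\tag{2.4}$$

## 3. Convergence

The first multiplier $y^0$ of each iteration is nearly a projected linear extrapolation of $y_{k-1}$ and $y_k$. For this reason the error is controlled by the *change* in the residual. Put

$$\delta_k=\frac{1+\rho}{1-\rho}\,\rho^{m_k-1}.$$

**Proposition 1.** *If $k\ge1$ and $m_k\ge2$, then*

$$\|e_k\|\le\delta_k\big(\|r_{k+1}-r_k\|+\|e_k\|+2\|e_{k-1}\|\big).$$

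**Proof.** Write $m=m_k$. The Lipschitz bounds give

$$c_k\|e_k\|\le\rho\,\|y^{m-1}-y^{m-2}\|\le\rho^{m-1}\|y^1-y^0\|.$$

Moreover, $\|y^1-y^0\|\le(1+\rho)\|y^0-\bar y\|$ and $\|y^{m-1}-y^0\|\ge(1-\rho)\|y^0-\bar y\|$. Therefore

$$c_k\|e_k\|\le\delta_k\|y_{k+1}-y^0\|.\tag{3.1}$$

In the previous iteration we had $y_k=P_K(y_{k-1}+c_{k-1}\zeta)$ with $\|\zeta-H(x_k)\|=\|e_{k-1}\|$. We claim that

$$P_K(y_k+c_k\zeta)=P_K\Big(y_k+c_k\frac{y_k-y_{k-1}}{c_{k-1}}\Big).\tag{3.2}$$

In a component left unchanged by the projection defining $y_k$, the two arguments are equal. In any other component we have $y_k=0$, $\zeta<0$ and $y_{k-1}\ge0$, so both sides vanish.

The left side of (3.2) is within $c_k\|e_{k-1}\|$ of $y^0$. Since $y_{k+1}=P_K(y_{k+1})$, it follows that

$$\frac{\|y_{k+1}-y^0\|}{c_k}\le\Big\|\frac{y_{k+1}-y_k}{c_k}-\frac{y_k-y_{k-1}}{c_{k-1}}\Big\|+\|e_{k-1}\|.$$

By (2.3), the first term on the right is at most $\|r_{k+1}-r_k\|+\|e_k\|+\|e_{k-1}\|$. Now apply (3.1). □

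**Theorem 1.** *Let (2.1) hold and let $v^*$ be a primal-dual solution. Suppose that $\delta_k\le1/15$ for all $k\ge k_0$, where $k_0\ge1$. Then, for all $k\ge1$,*

$$\|v_k-v^*\|^2+k\,\mathrm{dist}(0,T(v_k))^2\le C_1\exp(C_2\Sigma_k)\,\|v_0-v^*\|^2,\tag{3.3}$$

*where $C_1$ depends only on $k_0,\underline c,\bar c$, and $C_2$ only on $\rho$ and $\bar c/\underline c$. If $\Sigma_\infty<\infty$, then $\{v_k\}$ converges weakly to a primal-dual solution.*

**Proof.** By (2.4) and the monotonicity of $T$,

$$\|v_{k+1}-v^*\|^2+c_k^2\|r_{k+1}\|^2\le\big(\|v_k-v^*\|+c_k\|e_k\|\big)^2.\tag{3.4}$$

For $k\ge1$, monotonicity between $v_k$ and $v_{k+1}$ gives $\langle r_{k+1}-r_k,e_k-r_{k+1}\rangle\ge0$. With $q_k=\|r_{k+1}-r_k\|$, this implies

$$\|r_{k+1}\|^2-\|r_k\|^2+q_k^2\le2q_k\|e_k\|.\tag{3.5}$$

For $k\ge1$ define

$$\nu_k=(q_k^2+\|e_{k-1}\|^2)^{1/2},\qquad W_k=\|r_k\|^2+\|e_{k-1}\|^2,$$

$$B_k=\bar c^{\,2}+\sum_{i<k}c_i^2,\qquad\Phi_k=\|v_k-v^*\|^2+B_kW_k.$$

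Let $k\ge k_0$. Then $m_k\ge2$, and Proposition 1 yields

$$\|e_k\|\le\frac{\sqrt5\,\delta_k}{1-\delta_k}\nu_k\le3\delta_k\nu_k\le\frac{\nu_k}5.\tag{3.6}$$

Thus (3.5) gives $W_{k+1}-W_k\le-\nu_k^2+2q_k\|e_k\|+\|e_k\|^2\le-\nu_k^2/2$. Combining this with (3.4), we obtain

$$\begin{aligned}\Phi_{k+1}-\Phi_k&\le2c_k\|v_k-v^*\|\,\|e_k\|+2c_k^2\|e_k\|^2-\tfrac12B_k\nu_k^2\\&\le6c_k\delta_k\|v_k-v^*\|\,\nu_k-\tfrac14B_k\nu_k^2\\&\le\frac{72c_k^2\delta_k^2}{B_k}\,\Phi_k-\tfrac18B_k\nu_k^2.\end{aligned}\tag{3.7}$$

The iterations before $k_0$ need only a crude bound. Since $\|z^l-\bar x\|\le\|x_k-\bar x\|\le\|v_k-v^*\|$, we always have $c_k\|e_k\|\le2\|v_k-v^*\|$. By (3.4), the numbers $\Phi_1,\dots,\Phi_{k_0}$ are therefore at most $\|v_0-v^*\|^2$ times a constant depending on $k_0,\underline c,\bar c$. As $B_k\ge(k+1)\underline c^2$, iterating (3.7) proves (3.3).

If $\Sigma_\infty<\infty$, then $\Phi_k$ is bounded, and (3.7) shows that $\sum_kk\nu_k^2<\infty$. By (3.6),

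$$\sum_{k\ge k_0}\|e_k\|\le3\Big(\sum_{k\ge k_0}\frac{\delta_k^2}k\Big)^{1/2}\Big(\sum_{k\ge k_0}k\nu_k^2\Big)^{1/2}<\infty.$$

Rockafellar's theorem [10, Theorem 1] gives weak convergence to a zero of a maximal monotone $T$, provided that a zero exists, $\inf c_k>0$ and $\sum_k\|v_{k+1}-(I+c_kT)^{-1}v_k\|<\infty$. The last condition follows from (2.4) and the nonexpansiveness of the resolvent. □

## 4. Lower Bounds

Put $s=\sqrt\rho$. We call VI a *model problem* if $S=\mathcal X$, the only constraint is $Ax=0$ with $\|A\|=s$, and $F$ is monotone and Lipschitz continuous with $F(0)=0$. Then $v^*=0$ is a primal-dual solution. We take $c_k=1$; any other constant step size $c$ is covered by dividing $F$ and $A$ by $c$. Iteration $k$, with $m=m_k$, now reads

$$\begin{gathered}z^l+F(z^l)=x_k-A^*y_k-A^*Az^{l-1}\qquad(l=1,\dots,m),\\x_{k+1}=z^m,\qquad y_{k+1}=y_k+Az^{m-1}.\end{gathered}\tag{4.1}$$

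We shall prescribe all the iterates and then extend the required values of $F$ to the whole space. This way of building examples is familiar from Genel and Lindenstrauss [4] and from operator interpolation [11]. We also use rotations through angles of order $k^{-1/2}$, which are the worst case for the $O(k^{-1/2})$ residual bound of the exact proximal point algorithm [1, 5].

The construction has three parts. A family of damped rotations leaves some slack in the monotonicity inequalities between different iterations. This slack sustains a small scalar oscillation, which the sweeps remove only at the rate $\rho$. What is left of the oscillation at the last sweep is then used to increase the amplitude of the rotations.

Let $\kappa\ge8$ be a constant to be fixed later. For $j=0,1,\dots$, put

$$I_j=\{k\mid2^j\le k+1<2^{j+1}\},\qquad\omega_j=\frac{2^{-j/2}}\kappa,\qquad d_j=\frac{2^{-j}}\kappa,\qquad D_j=e^{d_j-\mathrm i\omega_j}-1.$$

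We also allow an index $j=\infty$, with $\omega_\infty=d_\infty=D_\infty=0$. Let $b_0\ge b_1\ge\dots\ge0$ be square summable with $b_0>0$, and let $b_\infty\ge0$. Let $E$ be the space of square summable complex sequences indexed by those $j$ with $b_j>0$. We regard it as a real Hilbert space, and let $D=\mathrm{diag}(D_j)$ act on it.

Since $d_j=\kappa\omega_j^2\le\omega_j\le1/8$, we have $\omega_j/2\le|D_j|\le2\omega_j$ and $\mathrm{Re}\,D_j\ge d_j-\omega_j^2\ge d_j/2$. Consequently

$$\|D\|\le1,\qquad\langle Dw,w\rangle\ge\frac\kappa8\|Dw\|^2\quad(w\in E).\tag{4.2}$$

Given numbers $\gamma_k$ such that

$$0\le\gamma_k\le d_j/2\qquad(k\in I_j),\tag{4.3}$$

define

$$w_0=b,\qquad w_{k+1}=(1+\gamma_k)(I+D)^{-1}w_k,\qquad\sigma_k=\|D^2w_k\|.\tag{4.4}$$

Then $\sigma_k>0$ and $\sigma_k/2\le\sigma_{k+1}\le2\sigma_k$. With $R_k=\prod_{i<k}(1+\gamma_i)$, the coordinates of $w_k$ satisfy $|w_{k,n}|=R_kb_ne^{-kd_n}$. In particular,

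$$\tfrac12R_kb_n\le|w_{k,n}|\le R_kb_n\qquad(k\in I_j,\ n\ge j).\tag{4.5}$$

**Lemma 1.** *There is an absolute constant $C_0$ such that $\sigma_k+\sigma_{k'}\le C_0\|D(w_k-w_{k'})\|$ whenever $k\ne k'$.*

**Proof.** Let $k\in I_j$ and $k'=k+r$ with $r\ge1$. For $n\le j$, (4.3) shows that $w_{k',n}=\lambda e^{\mathrm ir\omega_n}w_{k,n}$ with $0<\lambda\le e^{-rd_n/2}$.

If $r\omega_n\le1$, then $|1-\lambda e^{\mathrm ir\omega_n}|\ge\sin(r\omega_n)\ge\omega_n/2$. Otherwise $rd_n\ge\kappa\omega_n\ge\omega_n$, and $|1-\lambda e^{\mathrm ir\omega_n}|\ge1-\lambda\ge\omega_n/4$. In both cases

$$|D_n^2w_{k,n}|\le8\,|D_n(w_{k,n}-w_{k',n})|\qquad(n\le j).$$

For $j<n<\infty$, (4.5) and $b_n\le b_j$ give $|D_n^2w_{k,n}|\le32\cdot2^{j-n}|D_j^2w_{k,j}|$. Summing squares bounds $\sigma_k$ as required. Finally, $\sigma_{k'}\le\sigma_k+\|D(w_k-w_{k'})\|$ because $\|D\|\le1$. □

The next lemma describes the scalar oscillation within one iteration.

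**Lemma 2.** *For each $m\ge2$ there are real numbers $\hat t^0,\dots,\hat t^m$ with*

$$\hat t^m=0,\qquad|\hat t^{m-1}|\le1,\qquad20\le\hat t^0=\max_l|\hat t^l|\le\frac{20}\rho+\frac2{1-\rho},$$

*such that the numbers $\hat f^l=-\rho\hat t^{l-1}-\hat t^l$ satisfy, for $1\le l<l'\le m$,*

$$(\hat t^l-\hat t^{l'})(\hat f^l-\hat f^{l'})\ge\frac{\rho(1-\rho)}{40}(\hat f^l-\hat f^{l'})^2.$$

*Moreover, $|\hat f^l-\hat f^{l'}|$ is at least $1$ if $l=1$, and at least $\rho^m$ if $l'=m$.*

**Proof.** Put $\varphi_1=20$, $\varphi_l=2\rho^m$ for $1<l<m$, and $\varphi_m=\rho^m$. Define

$$a_l=\sum_{i=l+1}^m\rho^{l-i}\varphi_i,\qquad\hat t^l=(-1)^la_l.$$

The stated bounds on $\hat t^l$ follow directly, and $\hat f^l=(-1)^l\varphi_l$. For $1\le l<l'\le m$ we have $a_l\ge\rho^l$ and $a_{l'}\le\rho a_l$, so that

$$(-1)^l(\hat t^l-\hat t^{l'})\ge(1-\rho)\rho^l.$$

We also have

$$0\le\varphi_l-\varphi_{l'}\le(-1)^l(\hat f^l-\hat f^{l'})\le2\varphi_l\le40\rho^{l-1}.$$

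These two inequalities give the remaining assertions. □

We can now realize the sequence $\{w_k\}$ by the algorithm.

**Proposition 2.** *There are constants $\kappa\ge8$ and $\eta\in(0,1/4]$, depending only on $\rho$, with the following property. Suppose that $m_k\ge2$, that (4.3) holds, and that*

$$\gamma_k\|w_k\|\le\eta\rho^{m_k}\sigma_k\qquad\text{for all }k.\tag{4.6}$$

*Then there are a model problem on $\mathcal X=E\times E\times\mathbb R$ and a starting point $v_0\ne0$ for which the second component of $x_k$ is $w_k$ for every $k$. The Lipschitz constant of $F$ and the ratio $\|v_0\|/\|w_0\|$ are bounded in terms of $\rho$. If $b_\infty=0$, then $0$ is the only solution of the problem.*

**Proof.** The constants in $O(\cdot)$ depend only on $\rho$, and not on $\kappa$ or $\eta$. Write $z=(u,w,t)$ and let $A(u,w,t)=s(u,t)\in E\times\mathbb R$. We seek $F$ in the form $F_0+G$, where

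$$F_0(u,w,t)=(sw,\ -su+Dw,\ 0).$$

The mapping $F_0$ is monotone by (4.2). The iterates will be

$$x_k=(u_k,w_k,t_k),\qquad y_k=(-w_k,\ s\chi_k),\qquad|\chi_k|=\sigma_k,$$

starting from $u_0=Dw_0/s$, $t_0=0$ and $\chi_0=\sigma_0$. In particular $\|v_0\|=O(\|w_0\|)$. For iteration $k$, with $m=m_k$ and $z^0=x_k$, we prescribe the points $z^l=(u^l,w^l,t^l)$ as follows.

(i) *The first two components.* Put

$$su^l=Dw_{k+1}-\gamma_kw_k\quad(1\le l<m),\qquad su^m=Dw_{k+1}+\gamma_kw_k,\qquad u_{k+1}=u^m,$$

and define $w^l$ for $l\ge1$ by $(I+2D)w^l=w_k+su^l$. By (4.4),

$$su^{m-1}=w_k-w_{k+1},\qquad w^m=w_{k+1},\qquad w^l=w_{k+1}-2\gamma_k(I+2D)^{-1}w_k\quad(1\le l<m).\tag{4.7}$$

The first identity is the required update of the multiplier $-w_k$. Since $Dw_{k+1}-Dw_k=-D^2w_{k+1}+\gamma_kDw_k=O(\sigma_k)$, we obtain from (4.6)

$$su^l=Dw_{k+1}+O(\sigma_k)\quad(0\le l\le m),\qquad w^l=w_{k+1}+O(\eta\sigma_k)\quad(1\le l\le m).\tag{4.8}$$

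(ii) *The scalar component.* Assume inductively that $|t_k|\le4\sigma_k$, so that $|t^0|\le8\sigma_{k+1}$. Choose the sign of $\chi_{k+1}=\pm\sigma_{k+1}$ so that $|t^0-(\chi_{k+1}-\chi_k)|\ge\sigma_{k+1}$. With the numbers of Lemma 2, put

$$\xi=\frac{t^0-(\chi_{k+1}-\chi_k)}{\hat t^0-\hat t^{m-1}},\qquad t^l=t^0+\xi(\hat t^l-\hat t^0),\qquad t_{k+1}=t^m.$$

Then $t^{m-1}=\chi_{k+1}-\chi_k$, which is the required update of the multiplier $s\chi_k$. As $|t^{m-1}|\le3\sigma_{k+1}$, we have

$$\frac{\sigma_{k+1}}{\hat t^0+1}\le|\xi|\le\frac{11}{19}\sigma_{k+1}.\tag{4.9}$$

Hence $|t_{k+1}|\le|t^{m-1}|+|\xi|\le4\sigma_{k+1}$, which continues the induction.

(iii) *The values of $G$.* Equations (4.1) hold precisely when $G(z^l)=G^l:=(p^l,Dw^l,f^l)$ for $1\le l\le m$, where

$$\begin{aligned}p^l&=u_k-u^l+\rho(u^1-u^{l-1})+s(w_{k+1}-w^l),\\f^l&=t_k-\rho\chi_k-\rho t^{l-1}-t^l.\end{aligned}$$

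Here we used $su^1=w_k-w_{k+1}$. By (4.8), (4.9) and Lemma 2,

$$p^l,\ t^l,\ f^l=O(\sigma_k),\qquad f^l-f^{l'}=\xi(\hat f^l-\hat f^{l'}).\tag{4.10}$$

Consider the pairs $(z^l,G^l)$ from all iterations, together with the pair $(0,0)$. Let $\Delta$ denote the difference between two of them. We claim that, for some $\mu>0$ depending only on $\rho$,

$$\langle\Delta G,\Delta z\rangle=\langle\Delta p,\Delta u\rangle+\langle D\Delta w,\Delta w\rangle+\Delta f\,\Delta t\ \ge\ \mu\|\Delta G\|^2.\tag{4.11}$$

(iv) *Two sweeps $l<l'$ of the same iteration.* The differences $\Delta u$ and $\Delta w$ vanish if $l'<m$, and are $O(\eta\rho^m\sigma_k)$ if $l'=m$. The same is true of $\Delta p$ when $l\ge2$, while $\Delta p=O(\sigma_k)$ when $l=1$.

By Lemma 2 and (4.9), we have $\sigma_k=O(|\Delta f|)$ if $l=1$, and $\rho^m\sigma_k=O(|\Delta f|)$ if $l'=m$. Thus, in every case,

$$\Delta u,\ \Delta w=O(\eta|\Delta f|),\qquad\Delta p=O(|\Delta f|).$$

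It follows that $\Delta G=O(|\Delta f|)$ and

$$\langle\Delta G,\Delta z\rangle\ge\Big(\frac{\rho(1-\rho)}{40}-O(\eta)\Big)(\Delta f)^2.$$

This gives (4.11) when $\eta$ is small.

(v) *Sweeps of different iterations $k$ and $k'$.* Put $\Omega=\|D(w_{k+1}-w_{k'+1})\|$. Lemma 1 gives $\sigma_k+\sigma_{k'}=O(\Omega)$. The pair $(0,0)$ is included by setting all quantities of iteration $k'$ equal to zero, since $\sigma_{k+1}\le\|Dw_{k+1}\|$.

By (4.8) and (4.10), the differences $\Delta u,\Delta t,\Delta p,\Delta f$ are $O(\Omega)$. Also $\Omega/2\le\|D\Delta w\|\le2\Omega$ when $\eta$ is small. We now fix $\eta$. From (4.2),

$$\langle\Delta G,\Delta z\rangle\ge\Big(\frac\kappa{32}-O(1)\Big)\Omega^2,\qquad\Delta G=O(\Omega).$$

Fixing $\kappa$ large completes the proof of (4.11).

(vi) *Extension.* By (4.11), the assignments $z^l\mapsto z^l-2\mu G^l$ and $0\mapsto0$ define a nonexpansive mapping on a subset of $\mathcal X$. The Kirszbraun-Valentine theorem [14] states that such a mapping has a nonexpansive extension $V:\mathcal X\to\mathcal X$. Then $G=(I-V)/(2\mu)$ is monotone, has Lipschitz constant $1/\mu$, and takes the required values. Each equation in (4.1) has a unique solution, so the algorithm generates the prescribed points.

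Finally, a solution $x^*$ of VI has the form $(0,w,0)$ and satisfies $0\ge\langle F(x^*),x^*\rangle\ge\langle Dw,w\rangle$. If $b_\infty=0$, this forces $w=0$. □

From now on $\kappa$ and $\eta$ are fixed. It remains to choose $b$ and $\gamma_k$. Given a nonincreasing sequence $\alpha_j\in(0,1/2]$ and numbers $\beta_j>0$, put

$$\tau_0=1,\qquad b_j=\alpha_j\tau_j,\qquad\tau_{j+1}^2=\tau_j^2-b_j^2,\qquad b_\infty=\lim_j\tau_j,$$

$$\gamma_k=2^{-j}\beta_j\quad(k\in I_j),\qquad\Gamma_j=R_{2^j-1}\,\tau_j.$$

Then $b_0,b_1,\dots$ is nonincreasing, and $\tau_j^2=\sum_{j\le n\le\infty}b_n^2$. In particular $\|w_0\|=\Gamma_0=1$.

**Proposition 3.** *There is $\theta\in(0,1/(2\kappa)]$, depending only on $\rho$, such that the inequalities*

$$2\alpha_j^2\le\beta_j\le2\theta\rho^{m_k}\alpha_j\qquad(j\ge0,\ k\in I_j)\tag{4.12}$$

*imply (4.3), (4.6) and*

$$\|w_k\|\ge\Gamma_j/2\quad(k\in I_j),\qquad\Gamma_{j+1}^2\ge(1+\beta_j)\Gamma_j^2.\tag{4.13}$$

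**Proof.** Since $\beta_j\le\theta\le1/(2\kappa)$, condition (4.3) holds. Let $k\in I_j$. For $n<j$ we have $b_n^2\le\tau_n^2\le2^{j-n}\tau_j^2$ and $2kd_n\ge2^{j-n}/\kappa$. Hence

$$\|w_k\|^2\le R_k^2\tau_j^2\Big(1+\sum_{r\ge1}2^re^{-2^r/\kappa}\Big).$$

On the other hand, coordinate $j$ alone gives

$$\sigma_k\ge|D_j|^2|w_{k,j}|\ge\frac{2^{-j}R_k\alpha_j\tau_j}{8\kappa^2}.\tag{4.14}$$

Therefore $\gamma_k\|w_k\|/\sigma_k=O(\beta_j/\alpha_j)=O(\theta\rho^{m_k})$, which proves (4.6) for small $\theta$.

The first part of (4.13) follows from (4.5). For the second, $R_k$ grows over $I_j$ by the factor $(1+2^{-j}\beta_j)^{2^j}\ge1+\beta_j$. Thus

$$\Gamma_{j+1}^2/\Gamma_j^2\ge(1+\beta_j)^2(1-\beta_j/2)\ge1+\beta_j.\qquad□$$

**Theorem 2.** *For each $\rho\in(0,1)$ there is a constant $C$ with the following property. For every nondecreasing sequence $m_k\ge2$, there are a model problem in a separable Hilbert space and a starting point $v_0\ne0$ such that algorithm PDPPA with $c_k=1$ satisfies*

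$$\|x_k\|\ge C^{-1}\exp(\Sigma_k/C)\,\|v_0\|\qquad\text{for all }k.$$

*If $\Sigma_\infty=\infty$, then $0$ is the only solution and $\|x_k\|\to\infty$. In particular, if $m_k=m$ for all $k$, then $\|x_k\|\ge C^{-1}(k+1)^{\rho^{2m}/C}\|v_0\|$.*

**Proof.** Let $\mu_j$ be the value of $\rho^{m_k}$ at the first index $k$ of $I_{j+1}$. Take $\alpha_j=\theta\mu_j$ and $\beta_j=2\alpha_j^2$. Since $m_k$ is nondecreasing, $\alpha_j$ is nonincreasing and (4.12) holds.

The terms of (1.2) with $i\in I_{n+1}$ add up to at most $\mu_n^2$. Thus $\Sigma_k\le1+\sum_{n<j}\mu_n^2$ for $k\in I_j$, and (4.13) gives

$$\log\Gamma_j\ge\frac14\sum_{n<j}\beta_n=\frac{\theta^2}2\sum_{n<j}\mu_n^2\ge\frac{\theta^2}2(\Sigma_k-1).\tag{4.15}$$

If $\Sigma_\infty=\infty$, then $\sum_j\alpha_j^2=\infty$, and hence $b_\infty=0$. The assertions now follow from Propositions 2 and 3. □

Each doubling of the number of iterations uses only one more rotation. The construction therefore has a strong finite-dimensional consequence.

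**Theorem 3.** *Let $\rho\in(0,1)$ and $c_k=1$.*

(a) *Let $m_k\ge2$ be nondecreasing with $\Sigma_\infty=\infty$. Then the ratio $\|x_k\|/\|v_0\|$ is unbounded over all $k$, all starting points $v_0\ne0$ and all finite-dimensional model problems with a unique solution.*

(b) *Let $m_k=m\ge2$ for all $k$, and let $N=8n+1$ with $n\ge1$. Then there are a model problem in $\mathbb R^N$ with a unique solution and a starting point $v_0\ne0$ such that*

$$\|x_{2^n-1}\|\ge C^{-1}\exp(\rho^{2m}N/C)\,\|v_0\|,$$

*where $C$ depends only on $\rho$.*

**Proof.** In the construction for Theorem 2, retain only the coordinates $j<n'$, where $n'>n$, and put $\gamma_k=0$ for $k\ge2^n-1$. Condition (4.6) is trivial for these $k$. It persists for smaller $k$, because $\|w_k\|$ has not increased and (4.14) uses a retained coordinate. So Proposition 2 applies in dimension $4n'+1$. At $k=2^n-1$, (4.5) gives

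$$\|w_k\|^2\ge\frac14R_k^2\sum_{j=n}^{n'-1}b_j^2.$$

In case (a), the right side tends to $\Gamma_n^2/4$ as $n'\to\infty$, while $\|w_0\|\le1$ and $\Gamma_n\to\infty$.

In case (b), take $n'=2n$. Now $b_{n+j}=\tau_nb_j$, so the right side equals $\frac14\Gamma_n^2\sum_{j<n}b_j^2\ge\frac18\Gamma_n^2\|w_0\|^2$. By (4.15), $\log\Gamma_n\ge\theta^2\rho^{2m}n/2$. □

**Corollary 1.** *Fix $\rho\in(0,1)$, $c>0$ and a nondecreasing sequence $m_k\ge2$. Consider algorithm PDPPA with $c_k=c$ on the problems that satisfy $c^2L^2\le\rho$ and have a primal-dual solution. The following statements are equivalent.*

(a) $\sum_k\rho^{2m_k}/(k+1)<\infty$.

(b) *For every such problem and every starting point, $\{v_k\}$ converges weakly to a primal-dual solution.*

(c) *There is a constant $C$ such that $\|v_k-v^*\|\le C\|v_0-v^*\|$ for all such finite-dimensional problems, all primal-dual solutions $v^*$, all starting points and all $k$.*

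**Proof.** Statement (a) forces $m_k\to\infty$, so Theorem 1 gives (b) and (c). If (a) fails, then Theorem 2 contradicts (b), and Theorem 3(a) contradicts (c). □

**Remark.** Higher-order extrapolation does not remove the lower bounds. Suppose that the sweeps start from

$$z^0=x_k+\sum_{i=1}^{\min\{q,k\}}\lambda_{k,i}(x_{k-i}-x_k),$$

with prescribed coefficients $|\lambda_{k,i}|\le\Lambda$. The proof of Proposition 2 uses $z^0$ only through (4.8) for $u^0$ and through the bound on $|t^0|$. The former remains valid, and the latter becomes $|t^0|\le B\sigma_{k+1}$ with $B$ depending on $q$ and $\Lambda$. Taking $\varphi_1=\max\{20,B+4\}$ in Lemma 2 keeps $|\xi|\le\sigma_{k+1}$. Theorems 2 and 3 therefore hold with constants depending also on $q$ and $\Lambda$.

## 5. An Application to the Stopping Criterion

We now let rule (2.2) determine the number of sweeps, as in [8]. If $\sum_k\epsilon_k<\infty$, then $c_k\|e_k\|\le\epsilon_k$, and the convergence proof of [8] gives weak convergence in Hilbert space. The next theorem is a converse for regular tolerances. It covers, for instance, $\epsilon_k=1/(k+1)$ and $\epsilon_k=1/((k+1)\log(k+3))$.

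**Theorem 4.** *Let $\rho\in(0,1)$ and $\epsilon_k>0$. Suppose that $(k+1)\epsilon_k$ is nonincreasing, that $(k+1)^2\epsilon_k$ is nondecreasing, and that $\sum_k\epsilon_k=\infty$. Then there are a model problem in a separable Hilbert space and a starting point for which algorithm PDPPA, with $c_k=1$ and rule (2.2), satisfies $\|x_k\|\to\infty$.*

**Proof.** Put $\psi_j=2^j\epsilon_{2^j-1}/\epsilon_0$. The assumptions give $\psi_0=1$, $\psi_j/2\le\psi_{j+1}\le\psi_j$, $\sum_j\psi_j=\infty$ and

$$\tfrac14\,2^{-j}\psi_j\le\epsilon_k/\epsilon_0\le2^{-j}\psi_j\qquad(k\in I_j).\tag{5.1}$$

We first construct a divergent run with $m_k=2$. Since $\Gamma_j$ depends only on the parameters with index below $j$, we may define recursively

$$\alpha_j=\theta\rho^2\psi_j/\Gamma_j,\qquad\beta_j=2\theta\rho^2\alpha_j.$$

If $\Gamma_j\ge1$, then $\alpha_j\le\theta\rho^2$, so (4.12) holds for this $j$. The last computation in the proof of Proposition 3 then gives

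$$\Gamma_{j+1}^2\ge\Gamma_j^2+2\theta^2\rho^4\psi_j\Gamma_j.$$

By induction, $\Gamma_j$ increases to infinity and $\alpha_j$ is nonincreasing. Propositions 2 and 3 now give a run with $\|x_k\|\to\infty$.

It remains to make rule (2.2) stop after exactly two sweeps. We have $R_{2^j-1}b_j=\theta\rho^2\psi_j$, and $R_k$ grows by a factor at most $2$ over each $I_j$. Hence $b_{j+1}\ge b_j/4$, and for $k\in I_j$,

$$\sigma_k^2\le16\,\omega_j^4R_k^2b_j^2\Big(\sum_{r\ge0}4^{-r}+\sum_{r\ge1}64^re^{-2^r/\kappa}\Big).$$

Thus $\sigma_k=O(2^{-j}\psi_j)$. By (4.8), (4.10) and (5.1), the ratio $\|z^2-z^1\|/\epsilon_k$ is bounded. On the other hand, (4.4), (4.5) and (4.8) give

$$\|z^1-z^0\|\ge\|w^1-w_k\|\ge\|Dw_k\|-O(\sigma_k)\ge\frac{\theta\rho^2}{4\kappa}\,2^{-j/2}\psi_j-O(2^{-j}\psi_j),$$

so that $\|z^1-z^0\|/\epsilon_k\to\infty$.

Replacing $F(x)$ by $\lambda F(x/\lambda)$ and $v_0$ by $\lambda v_0$ multiplies all iterates by $\lambda$. For small $\lambda>0$ we obtain $\|z^2-z^1\|\le\epsilon_k$ for all $k$, and $\|z^1-z^0\|>\epsilon_k$ for all but finitely many $k$.

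To handle the exceptions, append an unconstrained real coordinate on which $F$ is the identity. This coordinate is halved by the first sweep of each iteration and is unchanged by the second. If its initial value is large enough, then $\|z^1-z^0\|>\epsilon_k$ for all $k$. Rule (2.2) therefore selects $m_k=2$ at every iteration. □

## 6. Conclusion

We have determined which nondecreasing schedules of at least two sweeps guarantee convergence of the primal-dual proximal point algorithm in Hilbert space. The built-in extrapolation of the multipliers lowers the requirement from order $\log k$ to order $\log\log k$ sweeps, and linear warm starts with bounded memory and bounded coefficients cannot lower it further.

In $\mathbb R^N$, a fixed number of sweeps can produce an excursion exponential in $N$. We have not shown divergence in a fixed finite dimension. The mappings in our examples have a skew part, so the lower bounds make no assertion about convex programs.
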